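# Beyond the Spectral Dimension Bound for Reflection-invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doliwa, Kallweit, and Simon showed that a reflection-invariant kernel needs a feature space of dimension at least $\|\hat f\|_\infty^{-1}$ to represent a Boolean function $f$. An equivalent bound for polynomial threshold functions is due to Bruck. We improve this bound by an unbounded factor, simultaneously for *all* Boolean functions: with $\varepsilon=\|\hat f\|_\infty$, the dimension is $\Omega(\varepsilon^{-1}(\log \varepsilon^{-1})^{1/108})$. The proof goes through an inverse theorem: a classifier that comes close to the spectral bound and never outputs the wrong sign must vanish outside a few small affine subspaces. For quadratic functions, a separate argument raises the exponent $1/108$ to $1/2$. In particular, the inner product mod 2 on $2k$ bits needs dimension greater than $\sqrt k\,2^k$.

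## 1 Introduction

Spectral methods are a main source of limitations for kernel-based classification. Ben-David, Eiron, and Simon [3] showed by counting that most concept classes have no good embedding into half-spaces. Forster [7] bounded the dimension of such an embedding in terms of the spectral norm of the sign matrix. These results concern families of functions. Doliwa, Kallweit, and Simon [5] obtained bounds for a single function $f$ by requiring the kernel to be reflection-invariant, as the polynomial, Gaussian, and ANOVA kernels are. Writing $\varepsilon=\|\hat f\|_\infty$, they proved that the average margin is at most $\varepsilon$, and that the smallest dimension $d_{inv}(f)$ of a correct representation satisfies

$$d_{inv}(f)\ \ge\ \varepsilon^{-1}. \tag{1}$$

The margin bound is attained for every $f$, by a kernel whose only feature is the parity best correlated with $f$. So the room for improvement lies in (1). The parameter $d_{inv}(f)$ equals the *threshold density* of $f$, the least number of monomials in a polynomial over $\{-1,1\}^n$ with sign $f$. In this form, (1) goes back to Bruck [4]. Other methods do much better for particular functions [10, 12]. But we know of no earlier asymptotic improvement of (1) that holds for all $f$. For the inner product mod 2 on $2k$ bits, a standard test case for depth-two threshold circuits [1, 2], we know of no published bound of larger order than the $2^k$ given by (1).

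There is an obstacle to any such improvement. Inequality (1) remains true for nonzero polynomials that may vanish at some points, and in that setting it is tight. The indicator of $\{x=0\}$ has $2^k$ monomials and agrees with $(-1)^{x\cdot y}$ wherever it is nonzero. A correct representation may be an arbitrarily small perturbation of such an indicator. A better bound must therefore use the points where the polynomial is tiny.

In this paper, we show that every Boolean function satisfies

$$d_{inv}(f)\ \ge\ c\,\varepsilon^{-1}\,(\log \varepsilon^{-1})^{1/108}$$

for an absolute constant $c>0$. The idea is to delete a few small affine subspaces, chosen so that a sparse polynomial remains approximately sparse after the deletion, however large it was on the deleted set. On the rest of the domain, the polynomial cannot follow the signs of $f$ unless it is zero. The gain is a power of a logarithm. Whether a power of $\varepsilon^{-1}$ can be gained remains open.

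We find the subspaces with the theorems of Balog–Szemerédi–Gowers and Freiman, and then enlarge them by absorbing heavy cosets. This pattern is borrowed from Green and Sanders [8], who used it for Boolean functions of small spectral norm. Our use of products of spatial and frequency projections follows Donoho and Stark [6].

The paper is organized as follows. Section 2 fixes the notation and states the two results that we import. Section 3 decomposes an arbitrary set of frequencies. Section 4 proves the inverse theorem. Section 5 derives the dimension bounds, and Section 6 lists some open problems.

## 2 Definitions and Notations

We use standard facts about operator norms and Hilbert–Schmidt norms. Logarithms have base 2, and all constants in $O(\cdot)$ are absolute.

### 2.1 Fourier-expansion and Subspaces

We identify the Boolean domain with $D=\mathbb F_2^n$ and put $N=2^n$. Expectations, inner products, norms, and convolutions of functions on $D$ refer to the uniform probability measure $\mu$. Sums over frequencies are not normalized. Let $\chi_s(x)=(-1)^{s\cdot x}$ and $\hat q(s)=\langle q,\chi_s\rangle$. The *spectrum* of $q$ is $\operatorname{spec}(q)=\{s:\hat q(s)\ne0\}$.

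For a real function $M$ on frequencies, let $M^\vee=\sum_s M(s)\chi_s$, so that
$$\sum_s M(s)\hat q(s)^2=\langle M^\vee*q,q\rangle .$$
For a set $T$ of frequencies, let $g_T=\sum_{s\in T}\chi_s$. Then $\|g_T\|_\infty=\|g_T\|_2^2=|T|$, and $P_Tq=g_T*q$ is the orthogonal projection onto the functions with spectrum in $T$. By Cauchy–Schwarz,

$$\operatorname{spec}(q)\subseteq T\ \Longrightarrow\ \|q\|_\infty\le\sqrt{|T|}\,\|q\|_2 . \tag{2}$$

Let $H$ be a subspace of $D$ and $W=H^\perp$, so that $|W|=1/\mu(H)$. We need the following elementary facts.

- **(F1)** If $M$ is constant on the cosets of $W$, then $M^\vee$ vanishes outside $H$. Hence, if $T$ is a union of cosets of $W$ and $B$ is a union of cosets of $H$, then $P_T$ commutes with multiplication by $1_B$.
- **(F2)** If $B$ is a union of $\ell$ cosets of $H$, then $\sum_s|\widehat{1_B}(s)|\le\sqrt{|W|\mu(B)}=\sqrt\ell$.
- **(F3)** A coset of $H$ meets a coset of a subspace $H'$ in a set of measure at most $\mu(H\cap H')$.
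- **(F4)** Let $T$ be any set of frequencies and $\rho(s)=|T\cap(s+W)|/|W|$. Then $\rho^\vee=g_T1_H$. Moreover, for every $z\in D$,
$$\mu(H)\sum_{\sigma}g_{T\cap\sigma}(z)^2=\mathbb E\big[g_T^2\,1_{z+H}\big],$$
where $\sigma$ ranges over the cosets of $W$. This is Parseval's identity for the function $y\mapsto g_T(z+y)$ on $H$.

We also use, for arbitrary sets $Y_i$, the inequalities

$$0\le\sum_i1_{Y_i}-1_{\bigcup_i Y_i}\le\sum_{i<j}1_{Y_i\cap Y_j}. \tag{3}$$

### 2.2 Kernels and Sparse Polynomials

A kernel $K$ on $D$ is *reflection-invariant* if $K(x+a,y+a)=K(x,y)$ for all $x,y,a$. A dual vector $\alpha:D\to\mathbb R$ defines the decision function $p(x)=\sum_y\alpha(y)K(y,x)$. It *represents* $f:D\to\{-1,1\}$ if $fp>0$ everywhere. As in [5], $d_{inv}(f)$ is the smallest dimension of a feature space of a reflection-invariant kernel that admits such a representation. The next observation is implicit in [5].

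**Lemma 1** *The parameter $d_{inv}(f)$ is the minimum of $|\operatorname{spec}(p)|$ over all $p:D\to\mathbb R$ with $fp>0$ everywhere.*

**Proof:** A reflection-invariant kernel has the form $K(x,y)=\kappa(x+y)$. Its matrix has the eigenvalues $N\hat\kappa(s)$, so every feature space has dimension at least $|\operatorname{spec}(\kappa)|$. Every decision function has its spectrum in $\operatorname{spec}(\kappa)$. Conversely, let $S=\operatorname{spec}(p)$. The feature map $x\mapsto(\chi_s(x))_{s\in S}$ gives the kernel $g_S(x+y)$, and $\alpha=p/N$ gives the decision function $p$. ∎

We recall Bruck's argument [4]. If $p\ne0$ and $fp\ge0$, then
$$\|p\|_1=\sum_s\hat f(s)\hat p(s)\le|\operatorname{spec}(p)|\cdot\|\hat f\|_\infty\|p\|_1,$$
and therefore

$$|\operatorname{spec}(p)|\cdot\|\hat f\|_\infty\ge1. \tag{4}$$

### 2.3 Additive Energy

The *energy* $\mathcal E(X)$ of $X\subseteq D$ is the number of quadruples in $X^4$ with sum zero. We import two results about nonempty sets $X\subseteq D$.

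- **Reiher and Schoen** [11, Theorem 1.2, with their parameter $\varepsilon$ equal to $1/4$]. If $M\ge1$ and $\mathcal E(X)\ge|X|^3/M$, then some $X'\subseteq X$ satisfies $|X'|\ge\frac34M^{-1/2}|X|$ and $|X'+X'|\le2^{51}M^4|X'|$.
- **Green and Tao** [9, Theorem 1.3]. If $J\ge2$ and $|X+X|\le J|X|$, then $X$ lies in an affine subspace of size at most $2^{2J+O(\sqrt J\log J)}|X|$.

Passing from an affine subspace to its linear span at most doubles the size. Together, these results give

**Lemma 2** *Let $X\subseteq D$ be nonempty and $M=|X|^3/\mathcal E(X)$. Then $X$ has a subset of size at least $\frac34(\mathcal E(X)/|X|)^{1/2}$ whose linear span has size at most $2^{O(M^4)}|X|$.*

## 3 A General Decomposition of Frequency Sets

In this section, $S$ is an arbitrary set of $d\ge1$ frequencies, $0<\delta\le1/4$, and $\gamma=\delta^{20}$. No Boolean function is involved yet. We define a probability measure on $D$ by
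$$\nu(Y)=d^{-1}\,\mathbb E[g_S^2\,1_Y].$$
Since $|g_S|\le d$, we have $\nu(Y)\le d\,\mu(Y)$.

**Lemma 3** *There are subspaces $H_1,\dots,H_m$ of $D$, with $0\le m\le2\delta^{-3}$ and union $U$, such that the following holds:*

*(a) $\mu(H_i\cap H_j)\le\gamma/d$ for $i\ne j$.*

*(b) $\mu(H_i)\le2^{O(\delta^{-27})}/d$ for every $i$.*

*(c) $\nu(z+H_i)\le2\delta^5$ for every $i$ and every $z\notin H_i$.*

*(d) For every $\lambda\in\{\delta,2\delta,4\delta,\dots\}$, the set $X_\lambda=\{x\notin U:\lambda d<|g_S(x)|\le2\lambda d\}$ satisfies*
$$\mathcal E(X_\lambda)\le\delta^6\Big(\frac N{\lambda^2d}\Big)^3 .$$

**Proof:** We start with the empty list and apply the following operations, in any order, as long as one of them is applicable. None of them shrinks $U$.

*Merge.* If (a) fails for $i,j$, replace $H_i$ and $H_j$ by $H_i+H_j$.

*Extend.* If $\nu((z+H_i)\setminus U)>\delta^5$ for some $z$ and $i$, replace $H_i$ by $H_i\cup(z+H_i)$.

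*Insert.* Suppose that (d) fails for $\lambda$, and put $V=N/(\lambda^2d)$. Each point of $X_\lambda$ has $\nu$-measure at least $1/V$, so $|X_\lambda|\le V$. Hence $|X_\lambda|^3/\mathcal E(X_\lambda)\le\delta^{-6}$. Lemma 2 gives a subset $X'\subseteq X_\lambda$ with $|X'|\ge\frac34\delta^3V$, and thus $\nu(X')\ge\frac34\delta^3$. Its span has $\mu$-measure at most $2^{O(\delta^{-24})}/d$. Append this span to the list.

An extension increases $\nu(U)$ by at least $\delta^5$, and an insertion increases it by at least $\frac34\delta^3$. So there are at most $\delta^{-5}$ extensions and at most $2\delta^{-3}$ insertions. Each merge shortens the list. The process therefore stops, and then $m\le2\delta^{-3}$ and (a), (d) hold. For $z\notin H_i$, (a) and (F3) give
$$\nu(z+H_i)\le\delta^5+\sum_{j\ne i}d\,\mu\big((z+H_i)\cap H_j\big)\le\delta^5+m\gamma\le2\delta^5,$$
which is (c).

To prove (b), give a subspace the weight $w(H)=d\mu(H)/\gamma$. Every member of the list contains an inserted subspace, so its weight is at least $\nu(H)/\gamma\ge1$. Consider the product of all weights. An insertion multiplies it by at most $2^{O(\delta^{-24})}$, and an extension doubles it. A merge does not increase it, because
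$$w(H_i+H_j)=w(H_i)\,w(H_j)\cdot\frac{\gamma}{d\,\mu(H_i\cap H_j)} .$$
The final product, and hence each of its factors, is at most $2^{O(\delta^{-27})}$. ∎

We fix these subspaces and set
$$W_i=H_i^\perp,\qquad \rho_i(s)=\frac{|S\cap(s+W_i)|}{|W_i|}.$$
Property (a) makes objects belonging to different indices almost independent:

**Lemma 4** *Let $i\ne j$, let $b$ be a coset of $H_i$, and let $b'$ be a coset of $H_j$.*

1. *If $T$ is a union of cosets of $W_i$, then $\mathbb E_y\big[|g_T(x+y)|1_{b'}(y)\big]\le\gamma|T|/d$ for every $x$.*
2. *For every set $T$ of frequencies, $\|1_bP_T1_{b'}\|_{HS}^2\le\gamma|T|/d$.*
3. *If $a,a'\ge0$ are constant on the cosets of $W_i$ and $W_j$, respectively, then $\sum_sa(s)a'(s)\le\frac\gamma d\big(\sum_sa(s)\big)\big(\sum_sa'(s)\big)$.*

**Proof:** In the first statement, $g_T$ vanishes outside $H_i$ and is bounded by $|T|$, so (F3) and Lemma 3(a) apply. In the second, the left side equals
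$$\mathbb E_u\big[g_T(u)^2\,\mu(b\cap(b'+u))\big]\le\gamma|T|/d .$$
In the third, the left side equals $\mathbb E[a^\vee\cdot (a')^\vee]$. The integrand vanishes outside $H_i\cap H_j$ and is bounded by $(\sum a)(\sum a')$. ∎

We show next that, once the cosets on which $S$ is dense have been set aside, the rest of $S$ cannot carry a highly concentrated function. For this purpose, let
$$\|q\|_*=\max\{\sqrt d\,\|q\|_1,\ \|q\|_2\}.$$

**Lemma 5** *For each $i$, let $A_i$ be a union of cosets of $W_i$ that contains every $s$ with $\rho_i(s)>1/16$. Assume that $\sum_i|A_i|\le513d$. Put $A=\bigcup_iA_i$ and $R=S\setminus A$. Then every $q:D\to\mathbb R$ satisfies*
$$\|P_Rq\|_2\le\tfrac14\|P_{A^c}q\|_2+O(\sqrt\delta)\,\|q\|_* .$$

**Proof:** Let $a_i$ be equal to $1$ on $A_i$ and to $\rho_i$ elsewhere. Define
$$M_0=1_S-\sum_i\rho_i,\qquad M_1=\sum_i(1_S-\rho_i)1_{A_i},\qquad M_2=\sum_{i<j}\sqrt{a_ia_j}.$$
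We have $\sum_ia_i\le\max_ia_i+M_2\le1_A+\frac1{16}1_{A^c}+M_2$. Therefore, pointwise,
$$\begin{aligned}
1_R&=1_S-\sum_i1_S1_{A_i}+1_S\Big(\sum_i1_{A_i}-1_A\Big)\\
&\le M_0-M_1+\sum_ia_i-1_A\\
&\le\tfrac1{16}1_{A^c}+M_0-M_1+M_2 .
\end{aligned}$$
We multiply by $\hat q(s)^2$ and sum over $s$. It then suffices to show that $|\sum_sM_t(s)\hat q(s)^2|=O(\delta)\|q\|_*^2$ for $t=0,1,2$.

*The term $M_0$.* By (F4),
$$M_0^\vee=g_S\Big(1-\sum_i1_{H_i}\Big)=u+\sum_\lambda u_\lambda-v,$$
where $\|u\|_\infty\le\delta d$, $u_\lambda=g_S1_{X_\lambda}$, and $v=g_S(\sum_i1_{H_i}-1_U)$. Clearly $|\langle u*q,q\rangle|\le\delta d\|q\|_1^2$. By (3) and Lemma 3(a), $\|v\|_1\le m^2\gamma$, so $|\langle v*q,q\rangle|=O(\delta)\|q\|_2^2$. For $\lambda=2^j\delta$, Lemma 3(d) gives
$$\sum_s\hat u_\lambda(s)^4\le(2\lambda d)^4\,\frac{\mathcal E(X_\lambda)}{N^3}\le16\,\delta^4\,4^{-j}d .$$
By Hölder's inequality and $\|\hat q\|_\infty\le\|q\|_1$,
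$$|\langle u_\lambda*q,q\rangle|\le2\delta\,2^{-j/2}d^{1/4}\Big(\sum_s|\hat q(s)|^{8/3}\Big)^{3/4}\le2\delta\,2^{-j/2}\big(\sqrt d\|q\|_1\big)^{1/2}\|q\|_2^{3/2}.$$
The sum over $j\ge0$ is $O(\delta)\|q\|_*^2$.

*The term $M_1$.* By (F4) applied to $S\cap A_i$, the function $((1_S-\rho_i)1_{A_i})^\vee$ vanishes on $H_i$. At a point $z\notin H_i$, it equals $\sum_{\sigma\subseteq A_i}g_{S\cap\sigma}(z)$, a sum over $|A_i|\mu(H_i)$ cosets of $W_i$. By Cauchy–Schwarz, (F4), and Lemma 3(c), its absolute value is at most
$$\big(|A_i|\,d\,\nu(z+H_i)\big)^{1/2}\le\big(2\delta^5d|A_i|\big)^{1/2}.$$
Hence $\|M_1^\vee\|_\infty\le(2\delta^5d\cdot m\cdot513d)^{1/2}=O(\delta d)$. So this term contributes $O(\delta d)\|q\|_1^2$.

*The term $M_2$.* We have $\sum_sa_i(s)\le|A_i|+d=O(d)$. By Lemma 4(3), $\sum_sa_i(s)a_j(s)=O(\gamma d)$ for $i\ne j$. Thus, by Cauchy–Schwarz,
$$\sum_sM_2(s)\hat q(s)^2\le m^2\cdot O(\sqrt{\gamma d})\,\|q\|_1\|q\|_2=O(\delta^4)\|q\|_*^2 .$$
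∎

## 4 An Inverse Theorem for the Spectral Bound

We now fix $f:D\to\{-1,1\}$ and a set $S$ of $d\ge1$ frequencies. We apply Section 3 with
$$\varepsilon=\|\hat f\|_\infty,\qquad\Lambda=\max\{1,d\varepsilon\},\qquad\delta=c_0\Lambda^{-4}.$$
Here $c_0\le1/4$ is a sufficiently small positive absolute constant. The constants in $O(\cdot)$ do not depend on $c_0$. We often use that $\Lambda^4\le1/\delta$.

In Section 4.1, we define the set $B$ that is to be deleted. In Section 4.2, we study the effect of the deletion on polynomials and on $f$. Section 4.3 combines these results.

### 4.1 The Exceptional Set

We begin with a counting observation. Let $T$ be a union of cosets of $W_i$, let $F:D\to\mathbb R$, and let $\theta>0$. Then

$$\#\{\text{cosets }b\text{ of }H_i:\ \max_b|P_TF|>\theta\}\le\big(|T|\,\|\hat F\|_\infty/\theta\big)^2. \tag{5}$$

Indeed, $1_bP_TF$ has its spectrum in $T$ by (F1). So (2) gives $\theta^2\le|T|\,\|1_bP_TF\|_2^2$ for each coset that is counted. These squared norms add up to at most $\|P_TF\|_2^2\le|T|\,\|\hat F\|_\infty^2$.

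Let $A_i^0=\{s:\rho_i(s)>1/16\}$. By (F4), $\sum_s\rho_i(s)^2=d\,\nu(H_i)$. By (3) and Lemma 3(a), $\sum_i\nu(H_i)\le1+m^2\gamma\le2$. Hence $\sum_i|A_i^0|\le512d$.

Let $B_i$ be the union of those cosets of $H_i$ on which $|P_{A_i^0}f|$ exceeds $1/4$ somewhere, and let $L_i$ be their number. We set
$$B=\bigcup_iB_i,\qquad L=\sum_iL_i .$$
By (5), $\sqrt{L_i}\le4\varepsilon|A_i^0|$. Consequently,

$$\sum_i\sqrt{L_i}=O(\Lambda),\qquad L=O(\Lambda^2). \tag{6}$$

It is important that these bounds do not depend on $\delta$ or $m$.

Let $Z_i$ contain one point from each of the $L_i$ cosets in $B_i$. We call a coset $\sigma$ of $W_i$ *irregular* if
$$\mu(H_i)^2\sum_{z,z'\in Z_i,\ z\ne z'}g_{S\cap\sigma}(z+z')^2>\frac1{256}.$$
By (F4) and Lemma 3(c), the sum of the left side over all $\sigma$ is at most $2\delta^5L_i^2\,d\,\mu(H_i)$. The union $A_i^1$ of the irregular cosets therefore has size at most $512\,\delta^5L_i^2d$. By (6),

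$$\sum_i|A_i^1|=O(\delta^4d). \tag{7}$$

Finally, we set
$$A_i=A_i^0\cup A_i^1,\qquad A=\bigcup_iA_i,\qquad R=S\setminus A .$$
For small $c_0$, we have $\sum_i|A_i|\le513d$, so Lemma 5 applies to these sets.

### 4.2 Deleting the Exceptional Set

**Lemma 6** *If $\operatorname{spec}(r)\subseteq R$, then $\|r1_B\|_2\le\frac12\|r\|_2$.*

**Proof:** Fix $i$ and write $r=\sum_\sigma r_\sigma$, where $r_\sigma=P_\sigma r$ and $\sigma$ ranges over the cosets of $W_i$ outside $A_i$. Since $|r_\sigma|$ is constant on the cosets of $H_i$,
$$\|r_\sigma1_{B_i}\|_2^2=\mu(H_i)\sum_{z\in Z_i}\Big(\sum_{s\in S\cap\sigma}\hat r(s)\chi_s(z)\Big)^2 .$$
This is at most $\|r_\sigma\|_2^2$ times the operator norm of the Gram matrix
$$\big(\mu(H_i)\,g_{S\cap\sigma}(z+z')\big)_{z,z'\in Z_i}.$$
The diagonal entries of this matrix equal the density of $S$ in $\sigma$, which is at most $1/16$. Its off-diagonal part has Hilbert–Schmidt norm at most $1/16$, because $\sigma$ is not irregular. So its norm is at most $1/8$. By (F1), the functions $r_\sigma1_{B_i}$ are pairwise orthogonal. Hence the operator $T_i=1_{B_i}P_R$ satisfies $\|T_i\|^2\le1/8$.

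Now $\|r1_B\|_2^2\le\sum_i\|T_ir\|_2^2$. This is at most $\|r\|_2^2$ times the norm of the block operator $(T_iT_j^*)_{i,j}=(1_{B_i}P_R1_{B_j})_{i,j}$. The block-diagonal part has norm at most $1/8$. By Lemma 4(2), the rest has Hilbert–Schmidt norm at most $L\sqrt\gamma$, which is at most $1/8$ for small $c_0$. ∎

The next lemma is the central step. Its error terms involve only the values of $p$ *outside* $B$.

**Lemma 7** *Let $\operatorname{spec}(p)\subseteq S$ and $q=p1_{B^c}$. Then $\|q\|_2=O(\sqrt d)\|q\|_1$. Furthermore, there are functions $h$ and $r$ with spectra in $A$ and $R$, respectively, such that $h+r=p$ outside $B$ and*
$$\|r\|_2+\|h-q\|_2=O(\sqrt{\delta d})\,\|q\|_1 .$$

**Proof:** Among all functions that have their spectrum in $A\cup R$ and agree with $p$ outside $B$, let $p'$ have the smallest $L_2$-norm. Assign each frequency in $A$ to one set $A_i$ containing it. This gives an orthogonal decomposition
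$$p'=\sum_ip_i+r,\qquad\operatorname{spec}(p_i)\subseteq A_i,\quad\operatorname{spec}(r)\subseteq R.$$
Put $h_i=p_i1_{B_i^c}$ and $h=\sum_ih_i$. By (F1), $\operatorname{spec}(h_i)\subseteq A_i$. Outside $B$, we have $h+r=p'=p$.

The set $Y_i=B\setminus B_i$ is covered by at most $L$ cosets of subspaces $H_j$ with $j\ne i$. By Lemma 4(1), all absolute row sums of the symmetric operator $1_{Y_i}P_{A_i}1_{Y_i}$ are at most $L\gamma|A_i|/d$. The same bound then holds for its norm, which equals $\|1_{Y_i}P_{A_i}\|^2$. Since $h_i1_B=1_{Y_i}P_{A_i}h_i$, we obtain, for small $c_0$,

$$\|h1_B\|_2\le\sum_i\Big(\frac{L\gamma|A_i|}d\Big)^{1/2}\|p_i\|_2\le\sqrt{513L\gamma}\,\|p'\|_2\le\delta\|p'\|_2 . \tag{8}$$

The minimality of $p'$, Lemma 6, and (8) give
$$\|p'\|_2^2\le\|h+r\|_2^2=\|q\|_2^2+\|(h+r)1_B\|_2^2\le\|q\|_2^2+(\tfrac12+\delta)^2\|p'\|_2^2 .$$
As $\delta\le1/4$, it follows that $\|p'\|_2\le2\|q\|_2$. By (2),
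$$\|q\|_2^2=\langle q,p'\rangle\le\|q\|_1\|p'\|_\infty\le2\sqrt{514d}\,\|q\|_1\|q\|_2 .$$
This proves the first claim and shows that $\|q\|_*=O(\sqrt d)\|q\|_1$.

Next, $q=h-h1_B+r-r1_B$, where $\operatorname{spec}(h)\subseteq A$ and $\|h1_B\|_2\le2\delta\|q\|_2$. Using Lemma 6 and $\|r-r1_B\|_2\le\|r\|_2$, we get
$$\|P_Rq\|_2\ge\tfrac12\|r\|_2-2\delta\|q\|_2,\qquad\|P_{A^c}q\|_2\le\|r\|_2+2\delta\|q\|_2 .$$
Substituting both estimates into Lemma 5 yields $\frac14\|r\|_2=O(\sqrt\delta)\|q\|_*$. Finally, $\|h-q\|_2\le\|h1_B\|_2+\|r\|_2$, which is $O(\sqrt\delta)\|q\|_*$ as well. ∎

We turn to the effect of the deletion on $f$.

**Lemma 8** *Let $F=f1_{B^c}$ and $\phi=P_AF$. Then $\|\hat F\|_\infty=O(\Lambda^2/d)$, and the set $\Gamma=\{x\notin B:|\phi(x)|>1/2\}$ has measure $O(\delta^6/d)$.*

**Proof:** Write $F=f-\sum_if1_{B_i}+f\cdot(\sum_i1_{B_i}-1_B)$. By (3) and Lemma 3(a), the last term has $L_1$-norm at most $L^2\gamma/d$. So (F2) and (6) give
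$$\|\hat F\|_\infty\le\varepsilon\Big(1+\sum_i\sqrt{L_i}\Big)+\frac{L^2\gamma}d=O(\Lambda^2/d).$$

Let $\phi_i=P_{A_i}F$. By (3) and Lemma 4(3),
$$\Big\|\phi-\sum_i\phi_i\Big\|_\infty\le\|\hat F\|_\infty\sum_{i<j}|A_i\cap A_j|=O(\Lambda^2\gamma),$$
which is at most $1/16$ for small $c_0$. For $x\notin B$, consider the identity
$$\phi_i(x)=P_{A_i^0}f(x)+P_{A_i\setminus A_i^0}f(x)-P_{A_i}(f1_{B_i})(x)-P_{A_i}(f1_{B\setminus B_i})(x).$$
The first term has absolute value at most $1/4$ by the definition of $B_i$. The second is $O(\Lambda\delta^4)$ by (7). The third is zero by (F1). The fourth is $O(L\gamma)$ by Lemma 4(1). Hence $|\phi_i(x)|\le5/16$ for small $c_0$.

Put $\theta=\delta^3/16$, so that $m\theta\le1/8$. If $x\notin B$ and at most one of the numbers $|\phi_i(x)|$ exceeds $\theta$, then
$$|\phi(x)|\le\tfrac5{16}+\tfrac18+\tfrac1{16}=\tfrac12 .$$
Mark a coset of $H_i$ if $|\phi_i|$ exceeds $\theta$ somewhere on it. Every point of $\Gamma$ thus lies in two marked cosets with different indices. By (5), the total number of marked cosets is $O(\Lambda^4\delta^{-6})=O(\delta^{-7})$. Lemma 3(a) now gives $\mu(\Gamma)=O(\delta^{-14}\gamma/d)=O(\delta^6/d)$. ∎

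### 4.3 Polynomials that Follow the Signs of $f$

Lemmas 7 and 8 combine to give the inverse theorem.

**Theorem 9** *There is an absolute constant $C$ with the following property. Let $f:D\to\{-1,1\}$, let $S$ be a set of $d\ge1$ frequencies, and let $\Lambda=\max\{1,d\|\hat f\|_\infty\}$. Then there is a union $B$ of at most $C\Lambda^2$ affine subspaces, each of measure at most $2^{C\Lambda^{108}}/d$, such that every $p$ with $\operatorname{spec}(p)\subseteq S$ and $fp\ge0$ outside $B$ vanishes outside $B$.*

**Proof:** Take $B$ from Section 4.1. Once $c_0$ is fixed, (6) and Lemma 3(b) give the stated bounds on the number and the measure of its affine subspaces, since $\delta^{-27}=c_0^{-27}\Lambda^{108}$.

Given $p$, take $q,h,r$ from Lemma 7 and $F,\phi,\Gamma$ from Lemma 8. The sign condition on $p$ gives
$$\|q\|_1=\langle F,h+r\rangle=\langle\phi,q\rangle+\langle\phi,h-q\rangle+\langle P_RF,r\rangle .$$
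The bound on $\|\hat F\|_\infty$ implies
$$\|\phi\|_2+\|P_RF\|_2=O(\Lambda^2/\sqrt d),\qquad\|\phi\|_\infty=O(\Lambda^2).$$
By Lemma 7, the last two inner products are therefore $O(\Lambda^2\sqrt\delta)\|q\|_1$. Since $q$ vanishes on $B$, the first one satisfies
$$\langle\phi,q\rangle\le\tfrac12\|q\|_1+\|\phi\|_\infty\sqrt{\mu(\Gamma)}\,\|q\|_2\le\big(\tfrac12+O(\Lambda^2\delta^3)\big)\|q\|_1 .$$
As $\Lambda^2\sqrt\delta=\sqrt{c_0}$, we conclude that
$$\|q\|_1\le\big(\tfrac12+O(\sqrt{c_0})\big)\|q\|_1 .$$
For small $c_0$, this forces $q=0$. ∎

The indicator of $\{x=0\}$ from the introduction shows that the exceptional set cannot be dispensed with.

**Corollary 10** *Let $p\ne0$ satisfy $fp\ge0$ everywhere, and let $d=|\operatorname{spec}(p)|$. Then, for an absolute constant $C'$,*
$$\mu(\{x:p(x)\ne0\})\le\frac{2^{C'(d\|\hat f\|_\infty)^{108}}}d .$$

**Proof:** Apply Theorem 9 with $S=\operatorname{spec}(p)$. By (4), $\Lambda=d\|\hat f\|_\infty$. The support of $p$ lies in $B$, and $\mu(B)\le C\Lambda^22^{C\Lambda^{108}}/d$. ∎

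## 5 Dimension Bounds for Reflection-invariant Kernels

Section 5.1 treats arbitrary Boolean functions. Section 5.2 gives a stronger bound for quadratic functions and does not depend on Sections 3 and 4.

### 5.1 Arbitrary Boolean Functions

A correct representation vanishes nowhere. This yields our main result:

**Theorem 11** *There is an absolute constant $c>0$ such that every Boolean function $f$ satisfies*
$$d_{inv}(f)\ \ge\ \frac{c\,\big(\log d_{inv}(f)\big)^{1/108}}{\|\hat f\|_\infty}\ \ge\ \frac c{\|\hat f\|_\infty}\left(\log\frac1{\|\hat f\|_\infty}\right)^{1/108}.$$

**Proof:** Let $d=d_{inv}(f)$. By Lemma 1, there is a function $p$ with $|\operatorname{spec}(p)|=d$ and $fp>0$ everywhere. Corollary 10 gives $\log d\le C'(d\|\hat f\|_\infty)^{108}$, which is the first inequality. The second follows from (4). ∎

Thus (1) is not tight up to a constant factor for *any* sequence of functions with $\|\hat f\|_\infty\to0$. The right side of (1) is largest for *bent* functions, which are defined by $\|\hat f\|_\infty=2^{-n/2}$.

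**Corollary 12** *Every bent function $f$ of $n$ variables satisfies $d_{inv}(f)=\Omega(n^{1/108}\,2^{n/2})$.*

### 5.2 Quadratic Functions

Let $f=(-1)^Q$, where $Q$ is a polynomial of degree at most 2 over $\mathbb F_2$. The *polar form*
$$\omega(x,y)=Q(x+y)+Q(x)+Q(y)+Q(0)$$
is alternating and bilinear. It is well known that its rank is an even number $2k$ and that $\|\hat f\|_\infty=2^{-k}$.

All nondegenerate alternating forms on $\mathbb F_2^{2k}$ are linearly equivalent, and two such functions with the same polar form differ by a factor $\pm\chi_s$. By Lemma 1, all quadratic functions of rank $2k$ on $\mathbb F_2^{2k}$ therefore have the same value of $d_{inv}$. We denote it by $d_k$. Note that $d_0=1$.

For the next two lemmas, let $k\ge1$ and $N=4^k$. Let $f$ have rank $2k$ on $\mathbb F_2^{2k}$, and let $p$ satisfy $fp>0$ and have a spectrum $S$ of size $d_k$.

**Lemma 13** *Some $z\ne0$ satisfies $|g_S(z)|\ge N/d_k-1$.*

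**Proof:** Let $\beta=\max_{z\ne0}|g_S(z)|$. By Cauchy–Schwarz, $\|p\|_1^2=\langle f,p\rangle^2\le(d_k/N)\|p\|_2^2$. Separating the pairs with $x=y$, we get
$$\|p\|_2^2=\mathbb E_{x,y}[g_S(x+y)p(x)p(y)]\le\frac{d_k}N\|p\|_2^2+\beta\|p\|_1^2\le(1+\beta)\frac{d_k}N\|p\|_2^2 .$$
∎

**Lemma 14** *Every $z\ne0$ satisfies $2d_{k-1}\le d_k-|g_S(z)|$.*

**Proof:** Choose $\eta\in\{-1,1\}$ such that $S'=\{s\in S:\chi_s(z)=\eta\}$ has size $(d_k-|g_S(z)|)/2$. The function $p'(x)=p(x)+\eta\,p(x+z)$ has spectrum $S'$.

Let $Y=\{y:\omega(y,z)=0\}$, a hyperplane containing $z$. The product
$$f(x)f(x+z)=(-1)^{\omega(x,z)+Q(z)+Q(0)}$$
equals $\eta$ on one of the two cosets of $Y$, say $a+Y$. On this coset,
$$f(x)p'(x)=f(x)p(x)+f(x+z)p(x+z)>0 .$$
The radical of $\omega$ on $Y$ is $\{0,z\}$. So $\omega$ is nondegenerate on a complement $Y'$ of $\{0,z\}$ in $Y$, which has dimension $2k-2$. On $Y'$, the function $y\mapsto f(a+y)$ is quadratic of rank $2k-2$. It is the sign of $y\mapsto p'(a+y)$, which has at most $|S'|$ nonzero Fourier-coefficients. Hence $d_{k-1}\le|S'|$. ∎

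**Theorem 15** *For every $k\ge0$, we have $d_k(d_k-1)\ge k\,4^k$. Consequently, every quadratic function $f$ of rank $2k$, and in particular the inner product mod 2 on $2k$ bits, satisfies*
$$d_{inv}(f)>\sqrt k\;2^k=\frac1{\|\hat f\|_\infty}\left(\log\frac1{\|\hat f\|_\infty}\right)^{1/2}.$$

**Proof:** Let $k\ge1$. Lemmas 13 and 14 give $2d_{k-1}\le d_k+1-4^k/d_k$. Lemma 14 also gives $d_k\ge2d_{k-1}$. Hence
$$d_k(d_k-1)\ge2d_k(d_{k-1}-1)+4^k\ge4d_{k-1}(d_{k-1}-1)+4^k .$$
The first claim follows by induction from $d_0=1$. If $f$ has rank $2k$ but more than $2k$ variables, we restrict it to a complement of the radical of $\omega$. Restriction does not increase the number of nonzero Fourier-coefficients of a representation, so $d_{inv}(f)\ge d_k>\sqrt k\,2^k$. ∎

## 6 Open Problems

The main question is whether $d_{inv}(f)=\Omega(\|\hat f\|_\infty^{-1-c})$ holds for some absolute constant $c>0$. The product $\prod_{i=1}^k(1+(-1)^{x_i}+(-1)^{y_i})$ has sign $(-1)^{x\cdot y}$ and $3^k$ monomials, so such a $c$ cannot exceed $\log3-1$. A positive answer would follow if the factor $2^{C\Lambda^{108}}$ in Theorem 9 could be replaced by a polynomial in $\Lambda$. We have not optimized the exponent 108, but the merging step of Lemma 3 loses a factor exponential in the number of subspaces, so a polynomial bound seems to require a new idea. For the inner product, it remains to close the gap between $\sqrt k\,2^k$ and the known upper bounds.

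The bound of [5] also holds for rotation-invariant kernels over every finite Abelian group. Our proof depends on an abundant supply of subgroups. We do not know whether an analogue of Theorem 11 holds over cyclic groups of prime order.
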